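# A Nearly Optimal R-Hop Solver for Symmetric Diagonally Dominant M-Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed solution of linear equations given by a symmetric diagonally dominant M-matrix. In one time step a node may perform a constant number of operations and send one short message to a node at most $R$ hops away. For every $R\ge2$ and integer data bounded by $W$, we give a randomized solver that reaches an $\epsilon$-close solution in
$$\tilde O\left(\Big(d_{\max}+\frac{\min\{\sqrt\kappa,\ \Delta+\sqrt n\}}{R}\Big)\log\frac1\epsilon\right)$$
time steps. Here $n$ is the number of nodes, $d_{\max}$, $\kappa$ and $\Delta$ bound the degree, the condition number and the diameter, and $\tilde O$ hides powers of $\log(nW)$. The bound includes all preprocessing: a node starts with these parameters, its own equation and the identifiers of its neighbors. For constant $\epsilon$, polynomial $W$, and $\Delta$ at least a constant times $R\log n$, we prove a worst-case lower bound that matches up to logarithmic factors.

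## 1. Introduction

Symmetric diagonally dominant (SDD) systems describe electrical flows, discretized elliptic equations and the Newton steps of network flow problems. When such a system arises in a network, each node holds one equation and wants one component of the solution.

Spielman and Teng [3] solved SDD systems in nearly linear time. Peng and Spielman [4] added polylogarithmic parallel depth by means of an approximate inverse chain.

Tutunov, Bou Ammar and Jadbabaie [1, 2] distributed that chain for SDD M-matrices (SDDM matrices), allowing communication over a range of $R$ hops. Their solver takes
$$O\Big(\Big(\frac{\alpha\kappa}{R}+\alpha Rd_{\max}\Big)\log\frac1\epsilon\Big)\tag{1}$$
time steps, where $\alpha$ is an upper bound on the size of an R-hop neighborhood. The division by $R$ is the gain one hopes for from a longer range. However, $\alpha\ge R$ for $R\le n$, so (1) never drops below $\kappa$.

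The faster known methods work at the two extreme ranges. With one-hop communication, Chebyshev iteration takes $O(d_{\max}\sqrt\kappa\log\frac1\epsilon)$ steps [5]. Forster et al. [6] need $n^{o(1)}(\Delta+\sqrt n)\log\frac1\epsilon$ rounds of the CONGEST model, in which every edge carries one message per round. Anagnostides et al. [7] adapt that bound to the topology. They also obtain $n^{o(1)}\log\frac1\epsilon$ rounds when the nodes have, in addition, the unlimited range of the node-capacitated clique [8].

To our knowledge, no speed-up by a factor of $R$ was known between these extremes. There are two obstacles. Exact powers of the matrix fill the R-hop neighborhoods, which is the source of $\alpha$ in (1). A node must also discover whom it may contact. Breadth-first search needs $R$ steps for this, which already exceeds $\sqrt\kappa/R$ when $R>\kappa^{1/4}$.

**Contributions:** For $R\ge2$ and integer data, we obtain the full factor of $R$ up to powers of $\log(nW)$, and show that no more is possible in the worst case.

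* We replace (1) by $\tilde O((\sqrt\kappa/R+d_{\max})\log\frac1\epsilon)$, with high probability (Theorem 2).
* The term $\sqrt\kappa/R$ may be replaced by $\Delta/R+\sqrt{n/(\underline\alpha R)}$. Here $\underline\alpha$ is a *lower* bound on the size of the neighborhoods of radius $R/\mathrm{polylog}(nW)$, so large neighborhoods now help. With the trivial choice of $\underline\alpha$, this term is $\tilde O((\Delta+\sqrt n)/R)$.
* Each term is necessary at constant accuracy (Theorem 3). For polynomial $W$, this determines the worst-case complexity up to logarithmic factors whenever $\Delta$ is at least a constant times $R\log n$ (Corollary 2).

The algorithm first covers the network by overlapping clusters of radius nearly $R$, each able to act as a parallel computer. After a sparsification this takes only polylogarithmically many steps, and no message exceeds the range. The clusters then serve either as subdomains of a preconditioner or as the stations of a wide communication backbone.

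## 2. Problem Definition & Notation

We solve $M_0x=b_0$, where $M_0$ is an $n\times n$ SDDM matrix, $n\ge2$. That is, $M_0$ is symmetric positive definite, has nonpositive off-diagonal entries, and satisfies $M_0\mathbf 1\ge0$. The inverse of an SDDM matrix is entrywise nonnegative. Inequalities and products of vectors are entrywise, and $\preceq$ is the Loewner order.

The nonzero off-diagonal entries define a graph $\mathbb G$ on a node set $V$. We assume that $\mathbb G$ is connected, with degrees at most $d_{\max}$ and hop diameter at most $\Delta$. The entries of $M_0$ and $b_0$ are integers of magnitude at most $W$.

**Definition 1.** Let $x^\star=M_0^{-1}b_0$ and $\|f\|_{M_0}^2=f^{\mathsf T}M_0f$. A vector $\tilde x$ is an *$\epsilon$-close solution* if $\|\tilde x-x^\star\|_{M_0}\le\epsilon\|x^\star\|_{M_0}$. We take $\epsilon\in(0,\frac12]$.

Let $D_0$ be the diagonal of $M_0$, and let $\kappa$ be any number with $M_0\succeq D_0/\kappa$. The condition number qualifies. So does $n^2W$: summing along a path from $v$ to a row with positive sum gives $f(v)^2\le n\|f\|_{M_0}^2$. We therefore assume $\kappa\le n^2W$, and also $R\le n$.

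Put $\Lambda=\lceil C_0\log_2(nW)\rceil$ for a large constant $C_0$. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" (w.h.p.) means probability at least $1-n^{-c}$ for any prescribed constant $c$.

Finally, $\underline\alpha\ge1$ denotes a lower bound on the size of every $\lfloor R/\Lambda^5\rfloor$-hop neighborhood. The value $\lfloor R/\Lambda^5\rfloor+1$ is always admissible.

### 2.1 Problem Definition

The accounting of [1] charges $\alpha$ steps for a product with a matrix of R-hop pattern, and nothing for relaying. The following model makes these charges explicit.

Time is synchronous, and a word has $O(\Lambda+\log\frac1\epsilon)$ bits. In one **time step** a node may

* perform $O(1)$ word operations,
* send one message of $O(1)$ words, and
* read one message from its queue, in which simultaneous arrivals are ordered by sender.

Identifiers occupy one word. A node can address or pass on only identifiers that it was given initially or has received. A message is delivered only if the addressee is within $R$ hops. With high probability, our algorithms never attempt a longer transmission.

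Node $v$ initially knows its row of $M_0$, the entry $b_0(v)$, its own and its neighbors' identifiers, and the parameters $n,W,R,d_{\max},\kappa,\Delta,\underline\alpha,\epsilon$. It has private random bits. The **goal** is for every node to output its component of an $\epsilon$-close solution.

## 3. Background

### 3.1 Splittings & Approximations

**Definition 2.** A symmetric matrix $Z$ is a *preconditioner of quality $\theta$* for $M$ if $aM^{-1}\preceq Z\preceq a\theta M^{-1}$, where $a>0$ and $\theta$ are known to all nodes.

**Lemma 1** (Chebyshev iteration [5]). *Given such a $Z$ and $\delta\in(0,\frac12]$, a three-term recurrence with $O(\sqrt\theta\log\frac1\delta)$ products by $M$ and $Z$, and no inner products, applies a symmetric operator $\hat Z$ with $(1-\delta)M^{-1}\preceq\hat Z\preceq(1+\delta)M^{-1}$.*

Our preconditioners are analyzed with the standard lemma on subspace correction [9].

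**Lemma 2.** *Let $M$ be SDDM. Let $B_i$ be matrices of full column rank such that each row index is nonzero in at most $K_2$ of them. Suppose every $f$ is a sum of vectors $f_i\in\operatorname{range}B_i$ with $\sum_i\|f_i\|_M^2\le K_1\|f\|_M^2$. Then*
$$K_1^{-1}M^{-1}\preceq\sum_iB_i(B_i^{\mathsf T}MB_i)^{-1}B_i^{\mathsf T}\preceq2K_2M^{-1}.$$

We also use diagonally shifted grids, as in [16]. For $0\le i\le q$, *grid $i$ of side $a$* partitions $\mathbb R^q$ into the cubes $a(z+\frac{i}{q+1}\mathbf 1+[0,1)^q)$ with $z\in\mathbb Z^q$. Distances in $\mathbb R^q$ are in the maximum norm.

**Lemma 3.** *In at least one of the $q+1$ grids, a given point is at distance at least $a/(2q+2)$ from the complement of its cube. For $a=1$ there are $O(q^2)$-Lipschitz functions $\Psi_Q\ge0$, one for each cube $Q$ of these grids and vanishing outside it, with $\sum_Q\Psi_Q=1$.*

Lemmas 2 and 3 are proved in the Appendix.

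### 3.2 Parallel and Distributed Tools

We use three published results.

**Lemma 4** ([11, 12, 13]). *In $\tilde O(1)$ CONGEST rounds, with $\tilde O(\deg v)$ operations at each node $v$, one can compute w.h.p.*

* *a reweighted subgraph of $\mathbb G$ whose Laplacian lies between $0.9$ and $1.1$ times that of $\mathbb G$, and*
* *a subgraph that preserves hop distances within a factor $O(\log n)$.*

*Both come with an orientation of out-degree $\tilde O(1)$.*

The second subgraph is a Baswana–Sen spanner, and the first is a union of $\tilde O(1)$ reweighted spanners. An edge is oriented away from the node that selects it. In our model this computation takes $\tilde O(d_{\max})$ steps.

**Lemma 5** ([14]). *In an undirected graph with $m$ edges and positive integer lengths at most $L$, the distances from one source can be approximated from above within a factor $1+\delta$ by a deterministic PRAM algorithm. Its depth is $(\log(mL)/\delta)^{O(1)}$ and its work is $m(\log(mL)/\delta)^{O(1)}$.*

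**Lemma 6** (simulation by sorting; see [15]). *Let $p,z\le2^{O(\Lambda)}$. A hypercube of $p$ processors, each holding $\tilde O(z)$ words of input and output, can run a PRAM algorithm of depth $\tilde O(1)$ and work $\tilde O(pz)$ in $\tilde O(z)$ steps.*

Rounding errors are treated in the Appendix.

## 4. Distributed SDDM Solvers

As in [1], we first give a solver suited to full communication. It interacts with the network through *aggregations*, which compute sums or minima over connected sets and are defined in Section 4.1.

**Theorem 1.** *Let $R\ge2$. If every aggregation can be performed in $Q$ time steps, then an $\epsilon$-close solution can be computed w.h.p. in $\tilde O((d_{\max}+Q)\log\frac1\epsilon)$ time steps. For $R\ge\Delta$ one can take $Q=\tilde O(1)$.*

### 4.1 Unfolding the Network

Write $M_0$ as a Laplacian plus a nonnegative diagonal, and replace the Laplacian by the sparsifier of Lemma 4. This gives an SDDM matrix $M_1$, with diagonal $D_1$, such that
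$$0.9M_0\preceq M_1\preceq1.1M_0,\qquad M_1\succeq D_1/(2\kappa).\tag{2}$$
Let $\mathbb H$ be the union of the two subgraphs of Lemma 4.

We unfold $\mathbb H$ into a graph $\mathbb U$ of degree at most three, whose vertices we call *agents*. For each node $v$, form a balanced binary tree with one leaf per incident edge of $\mathbb H$, and attach $v$ to its root. Call the result $T_v$. Then join the two leaves that belong to the same edge.

Agent $v$ is hosted by node $v$. Both leaves of an edge are hosted by the tail of that edge. Each internal vertex of $T_v$ is assigned its own leaf of $T_v$ and shares that leaf's host.

Node $v$ sets up $T_v$ in $\tilde O(d_{\max})$ steps. Every node hosts $\tilde O(1)$ agents, and the hosts of adjacent agents are at most two hops apart. Because $\mathbb H$ contains a spanner,
$$\operatorname{dist}_{\mathbb U}(x,y)\le\tfrac14\Lambda^2\big(1+\operatorname{dist}_{\mathbb G}(v,v')\big)\qquad(x\in T_v,\ y\in T_{v'}).\tag{3}$$

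From now on, a *round* is a block of $\tilde O(1)$ steps in which each agent sends and receives $\tilde O(1)$ words. A product by $M_1$ takes $O(\log n)$ rounds, by passing values down the trees and sums up.

**Definition 3.** In an *aggregation*, a subgraph of $\mathbb U$ is specified locally and each agent holds a value of $O(1)$ words. Each agent must learn the sum, or the minimum, of the values in its connected component.

Any aggregation reduces to $O(\log n)$ aggregations on forests by Borůvka's method. In each phase, every tree learns its least address, compares it across its incident edges, and adds its least outgoing edge.

Each tree can in turn be replaced by its Euler tour. This is a locally computable cyclic list with at most three *elements* per agent, in which consecutive elements belong to adjacent agents. An agent places its value on one of its elements. It is thus enough to aggregate on tours.

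**Lemma 7.** *Suppose that within each component of a subgraph of $\mathbb U$, all hosts are at most $R$ hops apart. Then an aggregation on this subgraph takes $\tilde O(1)$ steps. In the same time, every component with $z$ agents can run a PRAM algorithm of depth $\tilde O(1)$ and work $\tilde O(z)$.*

*Proof.* We use pointer doubling, as is usual in overlay networks [22]. In round $i=0,1,\dots$, each element introduces its $2^i$-th predecessor and its $2^i$-th successor to one another. Every element sends and receives two messages, all inside its component.

Carrying minima along these pointers elects a first element in $O(\log n)$ rounds. Cut the tour there. Further passes give ranks, prefix sums and the total.

Each element now knows the elements whose ranks differ from its own by a power of two. The longest initial segment whose length is a power of two therefore forms a hypercube. The other elements hand their data to it in one round, and Lemma 6 applies. ∎

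### 4.2 "Crude" Distributed SDDM Solver

In this subsection and the next, $M$ is any SDDM matrix whose graph lies in $\mathbb H$. We assume that its diagonal $D$ has entries between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$, and that $M\succeq2^{-\Lambda}D$.

We build an additive multilevel preconditioner of the kind introduced for finite elements in [10]. Its basis functions are products of partitions of unity at consecutive scales. Such products also appear in the oblivious routing of [14].

Add a ground vertex $\dagger$ and set $\bar V=V\cup\{\dagger\}$. Put $w_{xy}=-M_{xy}$ for distinct $x,y\in V$, and $w_{x\dagger}=(M\mathbf 1)(x)$. Thus $\sum_yw_{xy}=D_{xx}$. Vectors on $V$ are extended by zero at $\dagger$ unless stated otherwise. For a function $f$ on $\bar V$ and $x\in V$, let
$$\mathcal Lf(x)=\sum_yw_{xy}\big(f(x)-f(y)\big),\qquad\Gamma f(x)=\sum_yw_{xy}\big(f(x)-f(y)\big)^2.$$
If $f(\dagger)=0$, then $\mathcal Lf=Mf$ and $\|f\|_M^2=\sum_{\{x,y\}}w_{xy}(f(x)-f(y))^2$.

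For $t\ge1$ let $M[t]=M+D/t$. Define probability distributions $p_x$ on $\bar V$ by
$$p_x(y)=\big(M[t]^{-1}D/t\big)_{xy}\qquad(x,y\in V),$$
with the remaining mass at $\dagger$. The remaining mass is nonnegative because $M[t]\mathbf 1\ge D\mathbf 1/t$. Let $p_\dagger$ be the point mass at $\dagger$, and write $Pf(x)=\sum_yp_x(y)f(y)$. Then
$$\mathcal L(Pf)=\tfrac1tD(f-Pf)\quad\text{on }V.\tag{4}$$
Indeed, this holds both for functions that vanish at $\dagger$ and for constants.

> **Algorithm 1:** $\mathrm{Level}(M,t)$, with $q=\Lambda^2$
>
> 1. For $a=1,\dots,q$, each node $v$ draws $\xi_a(v)\ge1$ independently, with $\Pr[\xi_a(v)>z]=1/z$. Set $\xi_a(\dagger)=1$.
> 2. Let $F_a=\ln(P\xi_a)$. Solve a system in $M[t]$ to obtain $\tilde F_a$ with $|\tilde F_a-F_a|\le1/(20t)$ and $\tilde F_a(\dagger)=0$. Write $\tilde F=(\tilde F_1,\dots,\tilde F_q)$.
> 3. Each unit cube $Q$ of Lemma 3 defines a *cell* $C=\tilde F^{-1}(Q)\subseteq\bar V$ and a function $\psi_C=\Psi_Q\circ\tilde F$.

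**Analysis of Algorithm 1:** Each vertex lies in $q+1$ cells, $\psi_C$ vanishes outside $C$, and $\sum_C\psi_C=1$. The next lemma says that vertices in one cell have similar distributions, while the functions $\psi_C$ vary slowly on average.

**Lemma 8.** *There is a $K=\tilde O(1)$ such that the following hold, except with probability $(n\Lambda)^{O(1)}2^{-\Lambda}$.*

*(a) If $x$ and $x'$ share a cell, then $\sum_y\min\{p_x(y),p_{x'}(y)\}\ge1/20$.*

*(b) There is a vector $\nu\ge D\mathbf 1/t$ such that $\Gamma\psi_C\le\nu$ for all cells $C$, and $M[t']^{-1}\nu\le K\mathbf 1$ for all $1\le t'\le2t$.*

*Proof.* Part (a) rests on a claim in the spirit of precision sampling [20], which is proved in the Appendix.

**Claim 1.** *If $\sum_y\min\{p_x(y),p_{x'}(y)\}<1/20$, then $|F_a(x)-F_a(x')|>1.2$ with probability $\Omega(1/\log n)$.*

The $\Lambda^2$ coordinates are independent, so every such pair has a coordinate with this gap, up to the stated failure probability. The corresponding values of $\tilde F_a$ differ by more than one. Hence the pair shares no cell.

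For (b) we use a discrete form of Moser's logarithmic estimate [19]. We may assume $\xi_a(v)\le2^\Lambda$ for all $a$ and $v$, so that $0\le F_a\le\Lambda$.

Let $u=P\xi_a$. By (4), $\mathcal Lu(x)/u(x)\ge-D_{xx}/t$. Write $z_{xy}=F_a(y)-F_a(x)$. Since $F_a(\dagger)=0$ and $e^z-1-z\ge\frac13\min\{1,z^2\}$,
$$MF_a(x)=\frac{\mathcal Lu(x)}{u(x)}+\sum_yw_{xy}\big(e^{z_{xy}}-1-z_{xy}\big)\ge-\frac{D_{xx}}t+\frac{\mu_a(x)}3,$$
where $\mu_a(x)=\sum_yw_{xy}\min\{1,z_{xy}^2\}$.

Put $\nu_0=D\mathbf 1/t+\sum_a\mu_a$. For $t'\le2t$ we have $M[t']\mathbf 1\ge D\mathbf 1/(2t)$ and $M[t']F_a\ge MF_a$. Therefore
$$\nu_0\le M[t']\Big((2+6q)\mathbf 1+3\sum_aF_a\Big).$$
Multiplying by the nonnegative matrix $M[t']^{-1}$ gives $M[t']^{-1}\nu_0\le O(q\Lambda)\mathbf 1$.

By Lemma 3 and $0\le\psi_C\le1$,
$$|\psi_C(x)-\psi_C(y)|\le O(q^2)\Big(\max_a\min\{1,|F_a(x)-F_a(y)|\}+\frac1t\Big).$$
So $\Gamma\psi_C\le cq^4\nu_0$ for a constant $c\ge1$. Take $\nu=cq^4\nu_0$. ∎

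Let level $j$ be the output of $\mathrm{Level}(M,2^j)$, for $0\le j\le\Lambda$. Add level $-1$, whose cells are the singletons of $\bar V$, and level $\Lambda+1$, whose only cell is $\bar V$. On these two levels $\psi_C$ is the indicator of $C$.

For cells $C,C'$ on consecutive levels with $\dagger\notin C\cap C'$, split $C\cap C'$ into connected components in the graph of $M$. Restrict $\psi_C\psi_{C'}$ to each component. Let $\mathcal F$ be the family of nonzero vectors obtained in this way, and define
$$Z(M)=\sum_{\phi\in\mathcal F}\frac{\phi\phi^{\mathsf T}}{\phi^{\mathsf T}M\phi}.\tag{5}$$

**Lemma 9.** *If the conclusions of Lemma 8 hold on levels $0,\dots,\Lambda$, then $Z(M)$ has quality $\tilde O(1)$ for $M$.*

*Proof.* Each node lies in $\tilde O(1)$ supports. By Lemma 2, it remains to decompose a given vector $f$. For $0\le j\le\Lambda$, let $\nu^j$ be the vector of Lemma 8 on level $j$. Using the distributions for $t=2^j$, let
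$$g^j(x)=\sum_yp_x(y)\big(f(x)-f(y)\big)^2.$$

**Claim 2.** *Let $t=2^j$. If $\nu\ge0$ and $M[t]^{-1}\nu\le K\mathbf 1$, then $\operatorname{diag}(\nu)\preceq KM[t]$ and $\nu^{\mathsf T}g^j\le3K\|f\|_M^2$.*

The nonnegative matrix $M[t]^{-1}\operatorname{diag}(\nu)$ has row sums at most $K$. Its spectral radius is thus at most $K$, which is the first assertion.

For the second, let $h=Pf$, $e=f-h$ and $s=P(f^2)-h^2$. Then $g^j=e^2+s$. Since $e=M[t]^{-1}Mf$,
$$\nu^{\mathsf T}e^2\le Ke^{\mathsf T}M[t]e=Kf^{\mathsf T}MM[t]^{-1}Mf\le K\|f\|_M^2.$$
Equation (4) and the identity $\mathcal L(h^2)=2h\,\mathcal Lh-\Gamma h$ give
$$M[t]s=De^2/t+\Gamma h\ge0.$$
The vector $h$ minimizes $\|h\|_M^2+\|f-h\|_D^2/t$, so this expression is at most $\|f\|_M^2$. The entries of $M[t]s$ consequently sum to at most $2\|f\|_M^2$. Hence
$$\nu^{\mathsf T}s=(M[t]^{-1}\nu)^{\mathsf T}M[t]s\le2K\|f\|_M^2,$$
and the claim follows.

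For a nonempty cell $C$ on a level $0\le j\le\Lambda$, choose $x_C\in C$ minimizing $g^j$. If $\dagger\in C$, choose $x_C=\dagger$; this is allowed because $g^j(\dagger)=0$. Put $f_C=f(x_C)$. For $x\in C$, Lemma 8(a) gives
$$\tfrac1{20}(f(x)-f_C)^2\le2\sum_y\min\{p_x(y),p_{x_C}(y)\}\Big[(f(x)-f(y))^2+(f_C-f(y))^2\Big]\le4g^j(x).$$
In other words,
$$(f(x)-f_C)^2\le80\,g^j(x).\tag{6}$$

On level $-1$, set $f_{\{x\}}=f(x)$, $g^{-1}=0$ and $\nu^{-1}=D\mathbf 1\le\nu^0$. On level $\Lambda+1$, set $f_{\bar V}=0$, $g^{\Lambda+1}=f^2$ and $\nu^{\Lambda+1}=0$. Then (6) and $\Gamma\psi_C\le\nu^j$ hold on every level. Moreover,
$$(\nu^i)^{\mathsf T}g^j\le3K\|f\|_M^2\qquad\text{whenever }|i-j|\le1.\tag{7}$$
For $j=-1$ this is trivial. For $0\le j\le\Lambda$ it follows from Lemma 8(b) and Claim 2. For $j=\Lambda+1$ it follows from $\operatorname{diag}(\nu^\Lambda)\preceq KM[2^\Lambda]\preceq2KM$.

The function $\sum_Cf_C\psi_C$ equals $f$ on level $-1$ and zero on level $\Lambda+1$. Telescoping gives
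$$f=\sum_{j=-1}^{\Lambda}\ \sum_{C,C'}(f_C-f_{C'})\,\psi_C\psi_{C'},$$
where $C$ ranges over level $j$ and $C'$ over level $j+1$.

Terms with $\dagger\in C\cap C'$ have coefficient zero. Every other product vanishes outside $C\cap C'\subseteq V$, so
$$\|\psi_C\psi_{C'}\|_M^2\le\sum_{x\in C\cap C'}\Gamma(\psi_C\psi_{C'})(x)\le2\sum_{x\in C\cap C'}\big(\nu^j(x)+\nu^{j+1}(x)\big).$$
By (6) and (7), the squared $M$-norms of the terms with a given $j$ sum to at most
$$320(q+1)^2(\nu^j+\nu^{j+1})^{\mathsf T}(g^j+g^{j+1})=\tilde O(1)\,\|f\|_M^2.$$
Splitting a term into connected components does not change this sum, because the pieces are $M$-orthogonal. Lemma 2 therefore applies with $K_1=\tilde O(1)$. ∎

### 4.3 Building the Chain

Algorithm 1 itself solves linear systems. We resolve this by lowering a diagonal shift gradually, a device used for sparsification in [21].

**Lemma 10.** *W.h.p., a preconditioner $Z(M)$ of quality $\tilde O(1)$ can be built with $\tilde O(1)$ rounds and aggregations, and each application has the same cost. Every component in these aggregations lies within the trees $T_v$ of one connected component of the graph of $M$.*

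*Proof.* Suppose first that the vectors $\tilde F$ are known. Fix two consecutive levels and one grid on each; there are $\tilde O(1)$ such choices. Label each node by its pair of cells, and send labels and function values down the trees.

Keep all tree edges, and keep an edge of the graph of $M$ when its two labels agree. The components of this subgraph are the sets used in (5), together with those that carry the label of $\dagger$. Every node knows that label and can discard these. One aggregation now computes all the numbers $\phi^{\mathsf T}M\phi$ for this choice. Another computes all $\phi^{\mathsf T}b$. This applies $Z(M)$ to $b$.

To obtain the vectors $\tilde F$, consider the chain
$$N_i=M+2^{-i}D\quad(0\le i\le\Lambda),\qquad N_{\Lambda+1}=M.$$
Each $N_i$ satisfies the assumptions of Section 4.2, and its diagonal is a multiple of $D$. We build $Z(N_0),Z(N_1),\dots$ in order.

Stage $i$ solves systems in matrices $M+\sigma D$ with $0\le\sigma\le3$, where $\sigma\ge2^{-i}$ if $i\le\Lambda$. If $\sigma\ge\frac12$, then $D^{-1}$ has constant quality. Otherwise $M+\sigma D$ is within a factor two of some $N_{i'}$ with $i'<i$. For $\sigma\le2^{-\Lambda}$ this uses $N_\Lambda\preceq2M$.

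A preconditioner of quality $\tilde O(1)$ is therefore always available. All norms involved agree within $2^{O(\Lambda)}$, so Lemma 1 reaches the accuracy required by Algorithm 1 in $\tilde O(1)$ iterations. A union bound over the $O(\Lambda^2)$ calls finishes the proof. ∎

### 4.4 "Exact" Distributed SDDM Solver

> **Algorithm 2:** $\mathrm{ESolve}(Z,b_0,\epsilon)$, where $Z$ has quality $\theta$ for $M_1$
>
> 1. Let $\hat Z$ be the operator of Lemma 1 for $M_1$, $Z$ and $\delta=0.1$. Set $y=0$.
> 2. Repeat $\lceil\log_2\frac1\epsilon\rceil$ times: $y\leftarrow y+\hat Z(b_0-M_0y)$.
> 3. Node $v$ returns $y(v)$.

**Lemma 11.** *If a product by $Z$ takes $S\ge1$ steps, Algorithm 2 returns an $\epsilon$-close solution in $\tilde O((d_{\max}+S\sqrt\theta)\log\frac1\epsilon)$ steps.*

*Proof.* By (2), the eigenvalues of $\hat ZM_0$ lie in $[9/11,11/9]$. Each iteration therefore divides the $M_0$-norm of the error by at least four. It uses one product by $M_0$, at cost $O(d_{\max})$, and $O(\sqrt\theta)$ products by $M_1$ and $Z$. ∎

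Lemmas 10 and 11 with $M=M_1$ give the first assertion of Theorem 1. Lemma 7 gives the second.

## 5. Distributed R-Hop SDDM Solver

We now allow the range to be smaller than the diameter. The following is our main result.

**Theorem 2.** *Let $R\ge2$. In the setting of Section 2, there is a randomized algorithm that uses only R-hop communication and w.h.p. computes an $\epsilon$-close solution in*
$$\tilde O\left(\Big(d_{\max}+\min\Big\{\frac{\sqrt\kappa}R,\ \frac\Delta R+\sqrt{\frac{n}{\underline\alpha R}}\Big\}\Big)\log\frac1\epsilon\right)$$
*time steps, including all preprocessing.*

Taking $\underline\alpha=\lfloor R/\Lambda^5\rfloor+1$ gives a bound that needs no information about neighborhoods.

**Corollary 1.** *For $R\ge2$, $\tilde O\big((d_{\max}+\min\{\sqrt\kappa,\Delta+\sqrt n\}/R)\log\frac1\epsilon\big)$ time steps suffice w.h.p.*

### 5.1 Covering the Network

Let $R\ge\Lambda^5$, and let $r_*$ be the largest power of two not exceeding $R/\Lambda^3$. In this subsection $q=\Lambda$, and distances and balls are those of $\mathbb U$.

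**Definition 4.** An *$r$-cover* consists of $q+1$ partitions of $\mathbb U$ into connected *clusters*, with two properties. Any two agents in a cluster are at distance at most $R/6$. Each agent knows one of its clusters, called its *home*, that contains its ball of radius $r$.

The hosts of a cluster are at most $R/3$ hops apart, so Lemma 7 applies to each partition.

We double $r$ repeatedly. The current cover speeds up distance computations, and these produce a fresh cover whose quality does not depend on the old one. This alternation follows [14]. Exponential shifts come from [17], and clustering from approximate distances was studied in [18]. Here every computation must also stay within range.

> **Algorithm 3:** $\mathrm{Cover}(R)$
>
> For $r=2,4,\dots,r_*$, with $\lambda=64(q+1)r$ and $B=\Lambda\lambda$:
>
> 1. For $a=1,\dots,q$, each agent $y$ draws an independent exponential variable $\sigma_a(y)$ of mean $\lambda$.
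> 2. Let $\Phi_a(x)=\min_y\{B+1-\sigma_a(y)+\operatorname{dist}(x,y)\}$. Using the previous cover, compute $\tilde\Phi_a$ with $\Phi_a\le\tilde\Phi_a\le\Phi_a+2r$.
> 3. For each grid of side $\lambda/8$, label every agent $x$ by the cube containing $\tilde\Phi(x)\in\mathbb R^q$. The connected components of the label classes form one partition.

**Analysis of Algorithm 3:**

**Lemma 12.** *W.h.p., Algorithm 3 builds an $r_*$-cover in $\tilde O(1)$ time steps, using only R-hop communication.*

*Proof.* We use induction on $r$. W.h.p. all $\sigma_a(y)$ are at most $B$. The minimum defining $\Phi_a(x)$ is then attained within distance $B$ of $x$, and $\Phi_a\le B+1$.

**Claim 3.** *Step 2 takes $\tilde O(1)$ time steps.*

Start from the labels $\ell(y)=B+1-\lfloor\sigma_a(y)\rfloor$, and repeat the following relaxation $h=2B/r$ times. Each cluster of the $(r/2)$-cover adds a source joined to each of its agents $y$ by an edge of length $\ell(y)$. It runs Lemma 5 with $\delta=r/(8hB)$ by means of Lemma 7. Each agent then takes the estimate from its home, if this is smaller than its label. For $r=2$, agents instead relax directly over their incident edges.

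Both $h$ and $1/\delta$ are $\tilde O(1)$, which gives the time bound.

Labels never fall below $\Phi_a$. A home contains the ball of radius $r/2$, and hence all shortest paths from its center to points of that ball. So the new label of $x$ is at most $(1+\delta)(\ell(y)+\operatorname{dist}(x,y))$ for every $y$ in the ball. Cut a shortest path from the minimizer to $x$ into $h$ pieces of length at most $r/2$. This shows that the final label is at most
$$(1+\delta)^h(\Phi_a(x)+1)\le\Big(1+\frac r{4B}\Big)(\Phi_a(x)+1)\le\Phi_a(x)+2r.$$

**Claim 4.** *Every agent has a home.*

If $\operatorname{dist}(x,y)\le r$, then $\|\tilde\Phi(x)-\tilde\Phi(y)\|_\infty\le3r$. By Lemma 3, agent $x$ can find a grid in which $\tilde\Phi(x)$ has margin at least $\lambda/(16(q+1))=4r$. The ball of radius $r$ about $x$ is connected and has a single label in that grid. It therefore lies in one cluster.

**Claim 5.** *W.h.p., agents at distance more than $2B$ share no cluster.*

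Restrict the minimum defining $\Phi_a(x)$ to the ball of radius $B$. This changes nothing when all $\sigma_a(y)\le B$. Without conditioning on that event, the restricted values at two agents more than $2B$ apart are independent.

Each of them has density at most $1/\lambda$. To see this, put $\pi_y=e^{-(z+\operatorname{dist}(x,y))/\lambda}$ for $z>0$. The nonnegative variable $\max_y\{\sigma_a(y)-\operatorname{dist}(x,y)\}$ has distribution function $\prod_y(1-\pi_y)$. Its derivative is
$$\frac1\lambda\sum_y\pi_y\prod_{y'\ne y}(1-\pi_{y'})\le\frac1\lambda.$$

The two values thus differ by more than $\lambda/4$ with probability at least $\frac12$. W.h.p. every distant pair has such a coordinate. Since $\lambda/4-2r\ge\lambda/8$, the pair shares no cube.

Finally, $2B=O(\Lambda^2r)\le R/6$. The three claims complete the induction, which has at most $\log_2R$ stages. ∎

### 5.2 "Crude" R-Hop SDDM Solver

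Our first R-hop preconditioner is an additive Schwarz method [9] on the clusters.

**Lemma 13.** *Let $R\ge2$. After the unfolding, a preconditioner of quality $\tilde O(1+\kappa/R^2)$ for $M_1$ can w.h.p. be built in $\tilde O(1)$ steps. Each application takes $\tilde O(1)$ steps.*

*Proof.* If $R<\Lambda^5$, take $D_1^{-1}$. It has quality $4\kappa=\tilde O(\kappa/R^2)$.

Otherwise build an $r_*$-cover. For $0\le i\le q$, obtain $M^{(i)}$ from $M_1$ by setting to zero the entries between nodes in different clusters of partition $i$. The matrix $2M^{(i)}-M_1$ is diagonally dominant with positive diagonal. Hence $M^{(i)}\succeq M_1/2\succeq2^{-\Lambda}D_1$.

The trees of the nodes in one cluster have hosts at most $R/3+2\le R$ hops apart. By Lemmas 7 and 10, the matrix
$$Z=\sum_{i=0}^qZ(M^{(i)})$$
can be built and applied in $\tilde O(1)$ steps. In the Loewner order it is within factors $\tilde O(1)$ of $\sum_i(M^{(i)})^{-1}$. The latter is the operator of Lemma 2 for the coordinate subspaces of the clusters, with $K_2=q+1$.

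It remains to bound $K_1$. For a cluster $C$ and a node $v$, let
$$\tau_C(v)=\min\{r_*,\operatorname{dist}_{\mathbb U}(v,\mathbb U\setminus C)\},\qquad\chi_C=\frac{\tau_C}{\sum_{C'}\tau_{C'}}.$$
The denominator is at least $r_*$, because every node has a home. The ends of an edge of $\mathbb H$ are at distance at most $\Lambda$ in $\mathbb U$, and they lie in at most $2q+2$ clusters. So $\chi_C$ changes by $\tilde O(1/R)$ along such an edge.

Use the inequality
$$\big(\chi(x)f(x)-\chi(y)f(y)\big)^2\le2\chi(x)^2\big(f(x)-f(y)\big)^2+2f(y)^2\big(\chi(x)-\chi(y)\big)^2$$
together with $\sum_C\chi_C^2\le1$ and (2). For the decomposition $f=\sum_C\chi_Cf$ this gives
$$\sum_C\|\chi_Cf\|_{M_1}^2\le2\|f\|_{M_1}^2+\tilde O(R^{-2})\,f^{\mathsf T}D_1f\le\tilde O(1+\kappa/R^2)\,\|f\|_{M_1}^2.\qquad∎$$

### 5.3 Aggregation Beyond the Range

Our second preconditioner is $Z(M_1)$ itself. Its components may be much longer than $R$. As in minimum spanning tree algorithms [23], we handle short pieces locally and send a summary of the long ones through a global tree. The range lets us make that tree both shallower and wider.

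**Lemma 14.** *Let $R\ge2$. After the unfolding, any aggregation can be performed w.h.p. in $\tilde O\big(1+\Delta/R+\sqrt{n/(\underline\alpha R)}\big)$ time steps.*

*Proof.* Let $a$ be the largest power of two not exceeding $\underline\alpha$. We first construct $a$ trees, called *lanes*, with the following properties:

* each lane has bounded degree and depth $\tilde O(1+\Delta/R)$, and its links are within range;
* each agent occupies $\tilde O(1)$ positions in all the lanes together;
* the roots of the lanes form a hypercube;
* in $\tilde O(1)$ steps, every agent can find a position within range on a lane of its choice.

If $R<\Lambda^5$, then $a=1$. A breadth-first tree of $\mathbb U$, rooted at the least address, is then enough. Assume $R\ge\Lambda^5$ in Parts One and Two.

**Part One: the backbone.** Build an $r_*$-cover and keep the clusters that are the home of some agent. By (3), each of them has at least $\underline\alpha$ agents. Its ranked tour therefore has at least $a$ elements.

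Call two kept clusters adjacent if they intersect. Agents at distance at most $r_*$ have equal or adjacent homes. So the graph of clusters is connected and has diameter $\tilde O(1+\Delta/R)$.

One round of flooding in this graph costs $q+1$ aggregations inside clusters. In $\tilde O(1+\Delta/R)$ steps we can thus elect a root cluster and build a breadth-first tree. Each child selects a witness agent that it shares with its parent.

Each agent is a witness for at most $q+1$ children. Using Lemma 7, each parent numbers its children and arranges them in a balanced binary tree, of which only the top remains linked to the parent. The witnesses pass the addresses of the new neighbors to the children.

The resulting tree has degree at most four and depth $\tilde O(1+\Delta/R)$. Two neighbors in it either intersect or meet a common cluster. All their hosts are therefore within $R$ hops of each other.

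**Part Two: the lanes.** For $0\le i<a$, lane $i$ consists of the element of rank $i$ in every kept cluster, linked as in the backbone.

The links of lane $0$ are known from Part One. Suppose those of lanes $i<2^j$ are known. Linked elements of rank $i$ exchange the addresses of their $2^j$-th successors, and each forwards what it receives to its own $2^j$-th successor. This gives the links of all lanes $i<2^{j+1}$ in $O(1)$ rounds.

The lane roots are the first $a$ elements of the root cluster, so they form a hypercube. An agent finds the element of a chosen rank in its home by a table lookup, using Lemma 7.

**Part Three: aggregating on tours.** Let $\rho$ be the largest power of two not exceeding $R/2$. Put
$$\tau=\Big\lceil\sqrt{n/(\underline\alpha R)}\Big\rceil,\qquad s=\rho\tau.$$
On the tours of the given instance, perform pointer doubling only up to distance $\rho$. These pointers are within range.

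For any associative operation, every element can combine its next $\rho$ inputs by doubling. It then extends this window by $\rho$ inputs per round, using the current window of its $\rho$-th successor. Windows of length $2s$, in either direction, thus cost $\tilde O(\tau)$ steps. This includes segmented sums.

Mark each element independently with probability $\min\{1,\Lambda/s\}$. W.h.p. there are $k=\tilde O(1+n/s)$ marks, and every $s$ consecutive distinct elements include one.

Each element therefore learns from its window whether its tour has a mark. An unmarked tour is shorter than $s$. It elects its least element, cuts itself there, and finishes with segmented scans.

On a marked tour, each mark forms a record. The record contains its address, the address of the next mark, and the aggregate of the segment from the former up to, but excluding, the latter.

Each agent sends its records, at most three, to a uniformly random lane. W.h.p. each lane receives $\tilde O(1+k/a)$ records. Pipelining brings them to the lane roots in $\tilde O(1+\Delta/R+k/a)$ steps.

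The records form disjoint cyclic lists. The roots aggregate these by pointer jumping, in $\tilde O(1+k/a)$ steps by Lemma 6. The answers return by reversing the schedule, and a final scan spreads them along the segments.

Since $k/a=\tilde O(1+n/(\underline\alpha R\tau))=\tilde O(\tau)$, the total time is as claimed. ∎

### 5.4 "Exact" Distributed R-Hop SDDM Solver

*Proof of Theorem 2.* Unfold the network in $\tilde O(d_{\max})$ steps. From the parameters, every node knows which term of the minimum is smaller.

If it is the first, run Algorithm 2 with the preconditioner of Lemma 13. Lemma 11 applies with $S=\tilde O(1)$ and $\sqrt\theta=\tilde O(1+\sqrt\kappa/R)$.

If it is the second, apply Theorem 1 with the aggregation procedure of Lemma 14.

Apart from Lemma 4, which is used once, each randomized step fails with probability at most $(n\Lambda)^{O(1)}2^{-\Omega(\Lambda)}$. The subgraphs used to apply (5) are fixed, so their marks and lanes can be reused in all iterations of Algorithm 2. There are then $\tilde O(1)$ randomized steps, and a union bound completes the proof. ∎

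## 6. Lower Bounds

In this section $\epsilon=\frac12$, all data are polynomially bounded in $n$, and an algorithm must succeed with probability at least $\frac23$.

**Theorem 3.** *Let $R\ge1$ and $\ell=2^hR$ with $h\ge3$.*

*(a) Every graph of diameter at least $\ell$ is the graph of an SDDM matrix with condition number $O(\ell^2)$ for which at least $\ell/(4R)$ steps are needed.*

*(b) For every integer $\beta\ge1$, there is an SDDM matrix with condition number $O(\ell^2)$ for which $\Omega(\ell/(R\log^2n))$ steps are needed. Its graph has $n=\Theta(\beta\ell^2)$ nodes, degree at most six and diameter $O(R\log n)$. For $4\log_2\beta\le\rho\le R$, each of its $\rho$-hop neighborhoods has at least $\beta\rho/2$ nodes.*

*(c) For every $d$, there is an SDDM matrix on a star with $d$ leaves, satisfying $M_0\succeq D_0/22$, for which $\Omega(d)$ steps are needed.*

*Parts (a) and (b) hold even if all nodes know the matrix and all identifiers, and local computation is free.*

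*Proof.* We first show that a close solution transports information along heavy paths.

Suppose a graph of maximum degree $d$ contains $k$ disjoint paths of $\ell$ nodes each. Let $L'$ be the unweighted Laplacian of the paths, and $L''$ that of the remaining edges. Put
$$\mu=200d,\qquad M_0=\mu I+10^4\mu\ell^2L'+L''.$$
Its condition number is $O(\ell^2)$. For $\sigma\in\{\pm1\}^k$, let $b_0$ equal $\mu\ell\sigma_i$ at the first node of path $i$, and zero elsewhere.

**Claim 6.** *Let $y$ be a $\frac12$-close solution, and let $\bar y_i$ be its mean over the last three quarters of path $i$. Then $\|\bar y-\sigma\|_2^2\le0.4k$.*

Let $z$ equal $\sigma_i$ on path $i$ and zero off the paths. Put $E=\sqrt{\mu k\ell}$. For every $f$,
$$|(b_0-\mu z)^{\mathsf T}f|\le\mu\ell\sum_{\text{path edges }uv}|f(u)-f(v)|\le0.01E\|f\|_{M_0}.$$
Also $\|L''z\|_{M_0^{-1}}\le2d\sqrt{k\ell/\mu}=0.01E$. Since $L'z=0$, we get $\|x^\star-z\|_{M_0}\le0.02E$.

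Moreover $\|z\|_{M_0}\le1.005E$, so $\|y-z\|_{M_0}\le0.54E$. Therefore $\|y-z\|_2^2\le0.3k\ell$, and the claim follows by convexity.

**Part (a).** Take $k=1$ and use a shortest path. In fewer than $\ell/(4R)$ steps, its last three quarters cannot be influenced by $\sigma$. No number $\bar y_1$ satisfies Claim 6 for both signs. For one of the signs, the success probability is thus at most $\frac12$.

**Part (b).** We adapt the construction of [24, 25], subdividing its tree so that the range cannot bypass the bottleneck.

Take $\ell$ paths whose nodes have *positions* $1,\dots,\ell$. At each position divisible by $R$, join the $\ell$ path nodes by a balanced binary tree. All nodes of that tree receive the same position. Make the $2^h$ roots the leaves of a complete binary tree, the *highway*, in order of position. A highway node takes the position of its leftmost leaf.

Subdivide each highway edge into $2R+1$ edges. The nodes on each side of the *middle edge* take the position of the endpoint on that side. Every other edge of the graph changes position by at most one. For each $p$, at most $h$ middle edges cross from positions at most $p$ to positions above $p$, one on each level.

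Finally, take the Cartesian product with a balanced binary tree on $\beta$ nodes. The size, degree and diameter are as stated. The neighborhood bound holds because this tree has diameter at most $2\log_2\beta$. The product contains $k=\beta\ell$ disjoint paths, and we use the matrix above.

Choose $\sigma$ uniformly. Fix the random bits so that the algorithm succeeds for at least $\frac23$ of all $\sigma$. Let $X_j$ be the set of nodes with position greater than $(j+1)R$. The initial states in $X_0$ do not depend on $\sigma$.

The states in $X_j$ after step $j$, including the queues, are determined by the earlier states in $X_{j-1}$ and the messages that enter $X_j$ from outside $X_{j-1}$. Such a message gains at least $R+1$ positions within $R$ hops. Its route must therefore use a middle edge that crosses $p=jR$ or $p=(j+1)R$.

There are $O(\beta Rh)$ nodes close enough to those edges to be the sender. So $O(\beta R\log^2n)$ bits describe all these messages in one step.

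Suppose the algorithm stops after $T\le\ell/(4R)-1$ steps. Then $X_T$ contains the last three quarters of every path. As $\sigma$ varies, $\bar y$ takes at most $2^{O(T\beta R\log^2n)}$ values.

For a fixed $\bar y$, the inequality of Claim 6 forces $\bar y\ne0$ and $\bar y^{\mathsf T}\sigma\ge\sqrt{0.6k}\,\|\bar y\|_2$. By Hoeffding's inequality, this holds for at most a fraction $e^{-0.3k}$ of all $\sigma$. Hence $T\beta R\log^2n=\Omega(\beta\ell)$, as required.

**Part (c).** Let $M_0=10L+I$, where $L$ is the Laplacian of the star. The eigenvalues of $D_0^{-1}M_0$ are at least $1-\sqrt{10/11}>1/22$.

Let $b_0=\pm1$ at the center and zero elsewhere. If the solution $x^\star$ for the positive sign equals $c$ at the center, it equals $10c/11$ at the leaves. Thus $\|x^\star\|_{M_0}^2=(1+10d/11)c^2$.

Initially a leaf can address only the center. By induction on time, a leaf receives a message only if the center has addressed it or passed on its identifier. So $O(T)$ leaves receive messages in $T$ steps.

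Fix random bits for which both signs succeed, with outputs $y^+$ and $y^-$. Then $\|y^+-y^--2x^\star\|_{M_0}\le\|x^\star\|_{M_0}$. If $T$ is a small enough multiple of $d$, the two outputs agree on three quarters of the leaves. The square of the left side is then at least $3d(10c/11)^2>\|x^\star\|_{M_0}^2$, a contradiction. ∎

**Corollary 2.** *There is a constant $C$ with the following property. Let $R\ge2$, $6\le d_{\max}<n$, $\kappa\ge C$, $CR\log n\le\Delta\le n$, $W=n^C$ and $\epsilon=\frac12$. Over systems with at most $n$ nodes that obey these bounds, the worst-case number of time steps is*
$$\tilde\Theta\Big(d_{\max}+\frac{\min\{\sqrt\kappa,\ \Delta+\sqrt n\}}R\Big).$$

*Proof.* The upper bound is Corollary 1. For the lower bound, use part (a) on a path, with $\ell$ a small multiple of $\min\{\sqrt\kappa,\Delta\}$. Use part (b) with $\beta=1$ and $\ell$ a small multiple of $\min\{\sqrt\kappa,\sqrt n\}$. If either choice would give $\ell<8R$, the corresponding term is $O(1)$. Part (c) covers that case and the term $d_{\max}$. ∎

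The dependence on $\underline\alpha$ is also sharp when $R\ge\Lambda^7$. In part (b) one may then take $\underline\alpha=\tilde\Theta(\beta R)$, and the lower bound becomes $\tilde\Omega(\sqrt{n/(\underline\alpha R)})$.

## 7. Discussion & Conclusions

For $R\ge2$, a range of $R$ hops divides the worst-case time for solving an SDDM system by $R$, up to logarithmic factors and an unavoidable additive $d_{\max}$. Compared with the bound (1) of [1], both factors $\alpha$ disappear, the preprocessing term loses its factor $R$, and $\kappa$ becomes $\sqrt\kappa$. The bound $O(n^3\frac\alpha R\frac{W_{\max}}{W_{\min}}\log\frac1\epsilon)$ of that paper becomes $\tilde O((d_{\max}+(\Delta+\sqrt n)/R)\log\frac1\epsilon)$, in which the weights enter only through logarithms.

Chebyshev iteration and the solver of [6] do not use the range. Consider the $\sqrt n\times\sqrt n$ grid with a Dirichlet boundary and $R=n^{0.4}$. Both have bounds of order at least $\sqrt n$ there, while Theorem 2 gives $\tilde O(n^{0.1})$ steps per digit. This is less than the time needed to explore one R-hop neighborhood by breadth-first search. For bounded degree and constant $R$, our overhead over $\Delta+\sqrt n$ is polylogarithmic, where that of [6] is $n^{o(1)}$.

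Lemmas 12 and 14 do not involve the matrix. On bounded-degree networks one may take $\mathbb H=\mathbb G$, and they then apply to other algorithms built from aggregations. For example, Borůvka's method finds a minimum spanning tree in $\tilde O(1+(\Delta+\sqrt n)/R)$ steps.

The results have several limits. The powers of $\Lambda$ are large and have not been optimized, and our solver is randomized while that of [1] is deterministic. The model charges the endpoints of a message and not its relays. Our lower bounds concern constant accuracy. We do not determine the complexity for $R=1$ with large degrees, or in the window $R<\Delta<CR\log n$ between Theorem 1 and Corollary 2.

## Appendix

**Proof of Lemma 2.** Call the middle matrix $Z$. Fix $b$, and let $z_i=B_i(B_i^{\mathsf T}MB_i)^{-1}B_i^{\mathsf T}b$. Then $b^{\mathsf T}Zb=\sum_i\|z_i\|_M^2$, and $b^{\mathsf T}f_i=z_i^{\mathsf T}Mf_i$ for all $f_i\in\operatorname{range}B_i$.

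Decompose $f=M^{-1}b$ and apply Cauchy–Schwarz. This gives
$$(b^{\mathsf T}M^{-1}b)^2\le(b^{\mathsf T}Zb)\,K_1\,(b^{\mathsf T}M^{-1}b),$$
which is the lower bound.

At most $2K_2$ of the vectors $z_i$ are nonzero at an end of a given edge. Hence $\|Zb\|_M^2\le2K_2\,b^{\mathsf T}Zb$. Together with $b^{\mathsf T}Zb\le\|b\|_{M^{-1}}\|Zb\|_M$, this gives the upper bound. ∎

**Proof of Lemma 3.** In one coordinate, the walls of all the grids together are spaced $a/(q+1)$ apart. At most one of them is closer than $a/(2q+2)$ to the point. The $q$ coordinates thus exclude at most $q$ of the $q+1$ grids.

For $a=1$, set
$$\Psi_Q(z)=\frac{\operatorname{dist}(z,\mathbb R^q\setminus Q)}{\sum_{Q'}\operatorname{dist}(z,\mathbb R^q\setminus Q')}.$$
The numerator is $1$-Lipschitz. The denominator is $(q+1)$-Lipschitz and at least $1/(2q+2)$. Since $\Psi_Q\le1$, the quotient is $2(q+1)(q+2)$-Lipschitz. ∎

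**Proof of Claim 1.** Write $p=p_x$, $p'=p_{x'}$ and $\xi=\xi_a$. By symmetry assume $p(\dagger)<1/20$. Let $Y=\{y\in V:p(y)>10p'(y)\}$. On $V\setminus Y$ we have $p\le10\min\{p,p'\}$, so $p(Y)>0.45$.

Put $s=80(1+\ln8n)$. For $y\in Y$, let $A_y$ be the event $s\le p(y)\xi(y)\le2s$. It has probability $p(y)/(2s)$. Let $A_y'$ be the event that no $A_{y'}$ with $y'\ne y$ occurs and that
$$\sum_{y'\ne y}p'(y')\xi(y')\le s/10.$$
This event is independent of $A_y$.

Some $\xi(y')$ exceeds $8n$ with probability at most $\frac18$, and $\mathbb E\min\{\xi(y'),8n\}\le1+\ln8n$. Markov's inequality therefore gives
$$\Pr[A_y']\ge1-\frac1{2s}-\frac18-\frac18\ge\frac12.$$

The events $A_y\cap A_y'$ are disjoint, so one of them occurs with probability at least $1/(10s)$. On each of them, $P\xi(x)\ge s$ and $P\xi(x')\le s/5+s/10$. Hence $F_a(x)-F_a(x')\ge\ln(10/3)>1.2$. ∎

**Rounding errors.** Algorithm 3 uses only the integer parts of the variables $\sigma_a(y)$, and Algorithm 1 tolerates an error of $1/(20t)\ge2^{-\Lambda}/20$. It is therefore enough to sample the random variables and evaluate logarithms to $O(\Lambda)$ bits.

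Store $\tilde F$ in multiples of $2^{-2\Lambda}$. The entries of each $\phi\in\mathcal F$ are then ratios of $O(\Lambda)$-bit integers, and $\phi^{\mathsf T}M\phi\ge2^{-O(\Lambda)}$. All iterates are bounded by $2^{O(\Lambda)}$. For any constant $c$, each iteration can thus be evaluated with absolute error $\epsilon2^{-c\Lambda}$ using our word length.

In $k$ Chebyshev iterations, an error made in one iteration reaches the output multiplied by a Chebyshev polynomial of the second kind and by a normalizing ratio of at most one. It grows by a factor of at most $k$ in the energy norm, and $k\le2^{O(\Lambda)}$. The outer iteration of Algorithm 2 is a contraction, and in exact arithmetic it leaves relative error at most $\epsilon^2\le\epsilon/2$.

Finally, $\|x^\star\|_{M_0}\ge2^{-\Lambda}$ when the integer vector $b_0$ is nonzero, and the output is exactly zero when $b_0=0$. For large enough $c$, rounding therefore adds relative error at most $\epsilon/2$.
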